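# The Limits of the Generalization Bias of Two Layer Convolutional Classifiers with Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent is widely believed to generalize because it implicitly keeps the weight norm small, which lets it exploit the structure that an architecture encodes. We show that this explanation fails statistically for two layer convolutional networks, both linear and ReLU. We construct distributions that a single filter separates with constant margin, so that explicit norm control learns them from a number of samples logarithmic in the dimension. Given a polynomial number of samples, gradient flow on the hinge loss fits the training set and misclassifies three quarters of the distribution. This holds at every initialization scale and stopping time, however wide the network is. The cause is a rotating gradient, which stops a useful filter from growing although the gradient always points towards it. For smooth convex losses on linear networks we determine the price of this effect up to logarithms: competing with a predictor of nuclear norm $B$ can take time and norm proportional to $B^3$, and never more.

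## 1 Introduction

Networks that can fit random labels still generalize when trained on real ones (Zhang et al., 2017). Wu, Póczos and Singh (2019) isolated this puzzle in a small model. On some tasks, a two layer convolutional linear classifier trained with the hinge loss generalizes better than a single layer classifier of the same capacity. They proved this on one task for a linearized loss. They also conjectured that convolution acts as a data adaptive bias: gradient descent identifies a suitable filter from a few samples and then benefits from it.

Later work suggests a precise form of this conjecture. Gradient descent is expected to favor small weight norm, and small norm implies generalization. So we ask:

> If a convolutional network of small norm separates the data, does gradient descent generalize nearly as well as explicit norm control?

A convincing negative answer must rule out three remedies.

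- **Initialization.** Large initial weights give a kernel method, and extremely small ones give a greedy method. The benefit of feature learning is expected in between.
- **Width.** Narrow networks can have bad local minima that wide ones avoid.
- **Stopping time.** The final iterate may overfit although an earlier one does not.

Our contributions are as follows. (i) For the hinge loss, one distribution defeats all three remedies, for both linear and ReLU networks. The gap in sample complexity is exponential (Theorem 1). (ii) We identify the mechanism, which resembles the stabilization of an inverted pendulum by shaking its base (Lemma 2). (iii) Smoothing the loss weakens the mechanism but does not remove it. We prove a lower bound on training time and norm, and show that it is tight up to logarithms (Theorem 3 and Proposition 4). Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Learning Binary Classifiers

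An input $x$ consists of $d$ non-overlapping patches of size $k$, which form the rows of $A_x\in\mathbb R^{d\times k}$. A network with filters $U\in\mathbb R^{k\times m}$ and output weights $V\in\mathbb R^{d\times m}$ computes
$$f(x)=\langle V,\phi(A_xU)\rangle,$$
where $\phi$ is the identity or the ReLU. In the linear case $f(x)=\langle A_x,W\rangle$ with $W=VU^T$, so every linear function is representable when $m\ge k$. We write $\|\cdot\|$, $\|\cdot\|_*$ and $|\cdot|$ for the operator, nuclear and Euclidean norms.

As in Wu et al., the output layer starts at zero and the filters are Gaussian: $V_0=0$ and $U_0=\sigma\Xi$, with independent $\Xi_{ij}\sim\mathcal N(0,1/m)$. For a convex loss $L(W)$, gradient flow is
$$\dot U=G^TV,\qquad \dot V=GU,\qquad G\in-\partial L(W).\tag{1}$$
For the hinge loss $\frac1n\sum_i(1-y_if(x_i))_+$ we have $G=\sum_iq_iy_iA_{x_i}$. The *multiplier* $q_i\in[0,1/n]$ equals $1/n$ if the margin $y_if(x_i)$ is below $1$, and equals $0$ if it is above $1$. This objective is weakly convex in $(U,V)$, so the flow exists and is unique.

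### 2.2 An Alternative Form for Sparse Patches

Suppose that each row is assigned to one column, and that in every input the row vanishes outside that column. We call a column together with its rows a *cell*.

Let $\sigma_l$ be the norm of row $l$ of $U_0$. Under (1), row $l$ of $U$ and the rows of $V$ in cell $l$ remain multiples of that initial row. Their coefficients along its direction satisfy
$$\dot u=\langle g,v\rangle,\qquad\dot v=ug,\qquad u(0)=\sigma_l,\quad v(0)=0.\tag{2}$$
The *force* $g$ is the part of $G$ in the cell. The part of $W$ in the cell is $w=uv$, and no other entries of $W$ affect predictions. Since $u^2-|v|^2=\sigma_l^2$,
$$|w|\le\tfrac12\sigma_l^2\sinh\Big(2\!\int|g|\Big),\qquad u^2+|v|^2\le\sigma_l^2\cosh\Big(2\!\int|g|\Big).\tag{3}$$
A cell with one row is *scalar*. It satisfies
$$w=\tfrac12\sigma_l^2\sinh\Big(2\!\int g\Big),\qquad\dot w=\sqrt{\sigma_l^4+4w^2}\;g.\tag{4}$$

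The operator norm of an input is the largest Euclidean norm of one of its cells. By duality, $\sum_{\rm cells}|w|\le\|W\|_*$. Conversely, taking $u=\sqrt{|w|}$ realizes any cell weights with one nonnegative filter and $|U|^2=|V|^2=\sum_{\rm cells}|w|$.

If the inputs are also nonnegative, then $\mathrm{ReLU}(A_xU)=A_xU_+$. Negative entries of $U$ receive no gradient, and positive entries never fall below their initial values. The ReLU network therefore obeys (2) too, with $\sigma_l$ the norm of the positive part of the row.

## 3 Theoretical Analysis

### 3.1 The Hinge Loss

**Theorem 1.** There is an absolute constant $B$ such that for every large $n$ there is a distribution, with $\|A_x\|\le3$ and $dk\le n^{54}$, that has the following properties. Let the network be linear with $m\ge1$, or ReLU with $m\ge20$.

(a) A network with one filter and $|U|^2=|V|^2\le B$ has margin at least $1$ on every example. For every $n'$, a network of least norm with zero hinge loss on $n'$ samples has expected test error $O(\sqrt{\log n/n'})$.

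(b) With probability at least $0.99$ over $n$ samples and $\Xi$, the following holds simultaneously for all $\sigma>0$. Gradient flow reaches zero hinge loss in finite time, and its test error is at least $3/4$ at every time $t>0$.

Thus $O(\log n)$ samples suffice with explicit regularization, while $n$ samples do not suffice for gradient flow, even if an oracle tunes $\sigma$ and $t$. For each $\sigma$, the final iterate of gradient descent fails in the same way for all sufficiently small step sizes (Appendix B.5).

For linear networks the theorem also holds with stride one. Slide a $1\times k'$ filter, with $k'=2k+1$, cyclically along the rows of an image. Replace a patch with entry $\alpha$ in column $l$ by the row $j\mapsto(2\alpha/k')\cos(2\pi lj/k')$. In the real Fourier basis this produces two copies of each cell under the same force. Their sum behaves as one cell whose $\sigma_l^2$ is the sum of the two.

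### 3.2 Interpreting the Result

By (4), a scalar cell grows exponentially under any force with positive average. This fails for a cell with two rows. Let $e_j=(\cos\frac{j\pi}2,\sin\frac{j\pi}2)$, and let $[\tau]$ be the integer nearest to $\tau$.

**Lemma 2.** For every small $a>0$ and every sufficiently small $b>0$, the fundamental matrix of (2) under the force
$$g(\tau)=\tfrac b2e_0\pm a\,e_{[\tau]}$$
is bounded on $\mathbb R$, and so is its inverse.

Our distribution places the signal in two such cells, with opposite signs. The rotating parts cancel along the useful direction, so the gradient has a constant positive correlation with a good filter. Yet neither cell grows.

A small group of examples produces the rotation. They sit at the corner of the hinge, where a tiny motion of the weights changes their multipliers by a constant. The rotation therefore costs almost no loss, and it lasts until the network has memorized the training set.

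### 3.3 Smooth Losses

Call $L$ *$\beta$-smooth* if $\|\nabla L(W)-\nabla L(W')\|\le\beta\|W-W'\|_*$. Given $X$ with $\|X\|_*\le B$, let $T_\epsilon$ be the first time at which the linear network has $L(W_t)\le L(X)+\epsilon$.

When all cells are scalar, (1) is a mirror flow, and the standard bound gives $T_\epsilon=\tilde O(B/\epsilon)$. In general this rate is false.

**Theorem 3.** Fix $\alpha\ge2$. For every large power of two $N$ there are a convex $\tilde O(1)$-smooth loss on matrices of size $O(N)$ and a rank one matrix $X$ with $B=\tilde O(N)$ such that, for $\epsilon=N/4$ and $U_0=N^{-\alpha}I$,
$$T_\epsilon=\Omega(N)=\tilde\Omega(\beta B^3/\epsilon^2),\qquad \|W_{T_\epsilon}\|_*=\tilde\Omega(N^2)=\tilde\Omega(\beta B^3/\epsilon).$$

Tildes hide powers of $\log N$. Rescaling $L$ and $W$ gives any desired $B$ and $\epsilon$. Both bounds are tight.

**Proposition 4.** Let $L$ be convex and $\beta$-smooth, $U_0U_0^T\succeq\sigma^2I$ and $|U_0|^2\le B$. With $\chi=1+\beta B^2/\epsilon$ and an absolute constant $C$,
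$$\epsilon T_\epsilon+\max_{t\le T_\epsilon}\|W_t\|_*\le C\chi B\log^3(2+\chi B/\sigma^2).$$

So the worst case convergence rate is $t^{-1/2}$ rather than $t^{-1}$, and the worst case inflation of the nuclear norm is $\beta B^2/\epsilon$, up to logarithms.

The proposition also shows that the choice of loss matters in Theorem 1. On the same distribution, train a linear network with $m\ge2k$ and $\sigma=1/k$ on the logistic loss. It reaches any fixed small training loss with norm polylogarithmic in $n$, and hence generalizes.

## 4 Related Work

Gunasekar et al. (2017) conjectured that gradient descent on a matrix factorization minimizes the nuclear norm. Razin and Cohen (2020) and Li, Luo and Lyu (2021) gave counterexamples for balanced or infinitesimal initialization, and argued for a bias towards low rank. Vardi, Shamir and Srebro (2022) exhibited initializations from which the margin is not maximized. These are the closest negative results. They show that the norm is not minimal. They do not show that tuned gradient descent needs more samples than norm minimization.

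Positive results rely on restricted isometry (Li, Ma and Zhang, 2018; Soltanolkotabi, Stöger and Xie, 2023) or on an equivalence with mirror descent (Amid and Warmuth, 2020; Woodworth et al., 2020; Wu and Rebeschini, 2021). That equivalence is tied to commutativity (Li, Wang, Lee and Arora, 2022), and Theorem 3 measures what is lost without it. Gunasekar et al. (2018), Lyu and Li (2020) and Chizat and Bach (2020) describe infinite time limits for losses with exponential tails. Jagadeesan, Razenshteyn and Gunasekar (2022) characterize the norm induced by convolution. Zhang and Peyré (2026) prove convergence for Polyak–Łojasiewicz losses at a rate proportional to $\sigma^2$. We use the same conservation law in Appendix D.

Several of our tools are classical. Lemma 2 is an instance of vibrational stabilization (Kapitza, 1951). Appendix B.3 is a Winnow type mistake bound (Littlestone, 1988) with the hypentropy potential (Ghai, Hazan and Singer, 2020). Appendix C uses smooth convex interpolation (Taylor, Hendrickx and Glineur, 2017). Appendix D adapts the "improve or localize" principle of Jin, Netrapalli and Jordan (2018).

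## 5 Conclusion

The existence of a good network of small norm does not imply that gradient descent generalizes, even with two layers and tuned initialization. An explanation of its success must also use properties of the data, the loss or the step size.

Our distributions are engineered, and the exponent $54$ is not optimized. We have not settled three questions: (i) whether large step sizes prevent the failure, (ii) whether it occurs for stride one convolution on a single one-dimensional signal, and (iii) the exact sample complexity for smooth losses, since Theorem 3 concerns only time and norm.

## A Proof of Lemma 2

Write (2) as $(u,v)'=S(g)(u,v)$ with $S(g)=\begin{pmatrix}0&g^T\\g&0\end{pmatrix}$. The transition matrix $M$ over one period lies in $SO(1,2)$, so its eigenvalues are $1,\lambda,\lambda^{-1}$.

For $b=0$, $M$ is a group commutator. Hence $\log M=\pm a^2[S(e_0),S(e_1)]+O(a^3)$, and this matrix is traceless. The bracket is the unit generator of rotations of $v$, so $\operatorname{tr}M=3-a^4+O(a^5)\in(-1,3)$. By continuity this persists for small $b$. Then $\lambda$ is non-real of modulus one, and all integer powers of $M$ are bounded. ∎

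## B Proof of Theorem 1

### B.1 The Distribution

Set $p=1/4600$, $\mu=n^{-3}$, $N=\lceil n^{3/4}\rceil$ and $K=n^{25}$. We choose constants in this order: $A$ large, $C_1\ge4/p$ large, $\kappa$ small, and $b<\kappa p/2$ small. The letter $C$ denotes absolute constants that do not depend on these choices. Asymptotic notation refers to $n\to\infty$, uniformly in $\sigma$ and $m$.

The cells are:

- scalars $c,c',z_1,z_2,z_3$ and a scalar *clock* $s$;
- *signal* cells $w^+,w^-\in\mathbb R^2$;
- *memory* cells $r^0,\dots,r^K$ with coordinates $i=1,\dots,n^3$, where $r^0$ has one more coordinate $r^0_0$.

Put
$$h=w^--w^+,\qquad\zeta_l=z_l-(1+\mu)c,\qquad a_j=2j\mu(s-c)-j^2\mu^2c,\qquad E_j=\tfrac14\big(e_j+(1,1)\big),$$
$$F=-\tfrac c{10}+\mu\big(s-\tfrac54z_1-\tfrac54z_2-z_3\big)+b(w_1^++w_1^-)-\tfrac{\kappa p}2(h_1+h_2).$$
We specify each example by its margin, which is a linear form in the cell weights.

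| Type | Probability | Margin |
|---|---|---|
| data $i=1,\dots,n^3$ | $0.79/n^3$ each | $F+\sum_{l=0}^Kr_i^l$ |
| floor of $c$ | $0.2$ | $c$ |
| floor of $c'$ | $20p$ | $c'$ |
| ceiling of $c'$ | $10p$ | $2c-c'$ |
| floors of $z_1,z_2,z_3,s$ | $2p$ each | the variable itself |
| ceiling of $z_l$, $l=1,2,3$ | $p$ each | $(2+2\mu)c'-z_l$ |
| ceiling of $s$ | $p$ | $(2+N\mu)c-s$ |
| lever $l=1,2$ | $p$ each | $c+(2\mu/p)\zeta_l+\kappa h_l$ |
| cam $j=0,\dots,N$ | $p/(N+1)$ each | $c+4n\mu\big(\zeta_3+\langle E_j,(\zeta_1,\zeta_2)\rangle-a_j\big)$ |
| starter | $p$ | $r_0^0/4$ |

The cams become active one at a time as the clock advances. The levers amplify their weak forces and pass them to the signal cells.

Reverse the signs of the coordinates $c,z_1,z_2,z_3,w^-$, which is harmless because $V_0=0$. Every margin in the table then has coefficients of one sign. Take that sign as the label and the absolute values as the input. The inputs are nonnegative, and the bounds on $\|A_x\|$ and $dk$ hold.

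Set all six scalars and $r_0^0$ to $4$, set $w^\pm=e_0/b$, and set the rest to $0$. All margins are then at least $1$, which gives $B=24+2/b$. The Rademacher complexity of the nuclear norm ball of radius $B$ is at most $3B\sqrt{2\log(d+k)/n'}$ (Tropp, 2015, Theorem 4.1.1). The standard margin bound (Bartlett and Mendelson, 2002) now proves (a).

### B.2 Reductions

With probability at least $0.99$, the following events hold together. None of them depends on $\sigma$.

- Pooling the data examples and pooling the cams, each type has empirical frequency within a factor $1\pm0.01$ of its probability.
- Every cam appears, and no data index appears twice.
- The nine cells other than $r^1,\dots,r^K$ have $\sigma_l/\sigma\in[1/C,C]$.
- The sum $\Sigma$ of $\sigma_l^2$ over $r^1,\dots,r^K$ lies in $[K\sigma^2/4,\,2K\sigma^2]$.

Let $P\in[0.78,0.8]$ be the frequency of data examples, and let $n_1=Pn$. By uniqueness and symmetry, all sampled data examples have the same margin and multiplier. Let $q_0$ be their total multiplier, and let $q_1,q_2$ be the total multipliers of the levers. Each of $r^1,\dots,r^K$ then acts as a scalar cell with coefficient $n_1^{-1/2}$ in the data margin. Unsampled indices have $r_i^l=0$. Their margin is $F$, and their total probability exceeds $3/4$.

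Put $\Lambda=\operatorname{arcsinh}(\sigma^{-2})$. The signal forces have norm at most $2\kappa(q_0+q_1+q_2)$. Taking $\kappa\le1/(8C_1)$, (3) gives for both signal cells
$$\int_0^t(q_0+q_1+q_2)\le C_1\Lambda\ \Longrightarrow\ |w^\pm|\le C,\ \text{ and }\ u^2+|v|^2\le C\sigma\ \text{ if }\sigma\le1.\tag{5}$$

It suffices to show that the flow reaches zero loss and that, at all times,
$$|w^\pm|\le C,\qquad\mu(|s|+|z_1|+|z_2|+|z_3|)=o(1).\tag{6}$$
Indeed, the force on $c$ is at least $0.1$ whenever $c<1$, while the forces on $s,z_l,w^\pm$ have norm at most $0.01$. Until $c$ reaches $1$, those weights are therefore at most $Cc$, so $F<0$ for $t>0$. Afterwards $c\ge1$, and (6) gives $F\le-1/20$.

### B.3 Large Initialization: $n/(K\sigma^2)\le A\Lambda$

Consider the six scalars together with $r^1,\dots,r^K$, viewed as scalar cells. Define a comparison point $w^\circ$ that equals $4$ on the six scalars and $5\sqrt{n_1}\sigma_l^2/\Sigma$ on $r^l$. At $w^\circ$ these cells contribute at least $3$ to every margin except that of the starter.

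Suppose that the signal cells contribute at most $1$ in absolute value to each margin. Since $r^0\ge0$, the scalar cells then contribute at most $2$ to every margin with a positive multiplier. Let $Q(t)$ be the time integral of the sum of all multipliers except those of the starter. Put $\theta_l=\int g_l$ and
$$\Phi=\sum_l\Big[\theta_lw_l^\circ-\tfrac14\sigma_l^2(\cosh2\theta_l-1)\Big].$$
By (4), $\dot\Phi=\sum_lg_l(w_l^\circ-w_l)\ge\dot Q$. Each summand of $\Phi$ is at most $\frac12w_l^\circ\operatorname{arcsinh}(2w_l^\circ/\sigma_l^2)\le(w_l^\circ)^2/\sigma_l^2$. Hence
$$Q\le C\Lambda+25n_1/\Sigma\le(C+100A)\Lambda\le C_1\Lambda.$$
By (5) the signal contributes at most $C\kappa<1$, so by continuity the supposition holds forever.

Next, $\frac d{dt}\sum_lv_l^2=2\sum_lg_lw_l\le4\dot Q$. Since $\sigma^2\Lambda\le1$, the six scalars are $O(1+\Lambda)$. The case assumption reads $\Lambda/\sinh\Lambda\ge n/(KA)$, so $\Lambda=O(\log n)$. This proves (6).

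Finally, $r_0^0$ is nondecreasing and reaches $4$ in finite time. After that, a positive loss forces $\dot Q\ge1/n$. As $Q$ is bounded, the loss reaches zero.

### B.4 Small Initialization: $n/(K\sigma^2)>A\Lambda$

Here $\sigma\le n^{-12}$. Let $T$ be the first time at which the data margin reaches $1$ or a signal cell has $u^2+|v|^2=n^{-11}$. By (5), the second event cannot occur by time $4\Lambda/p$. Steps 1 to 4 concern $t<T$, where $q_0=P$.

**Step 1: the scalars settle.** When $c>1$, its force is at most $-0.078+0.031<0$. So $c$ stays at $1$ after reaching it.

While below $1$, the variable $c'$ has force in $[9p,27p]$, and each of $z_l,s$ has force in $[0.9p,2.1p]$. By (4), a scalar reaches $1$ when $2\int g=\Lambda+O(1)$. Thus $c$ arrives first, then $c'$, and then the others, all by time $t_1=0.6\Lambda/p$. Each of these variables has negative force when it exceeds its ceiling. Therefore, for $t\ge t_1$,
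$$c=c'=1,\qquad\zeta\in[-\mu,\mu]^3,\qquad\tau:=(s-1)/\mu\in[0,N].$$
The cams exert force $O(nN\mu^2)$ on $s$. So, until $\tau$ reaches $N$ and stops,
$$\dot\tau=2P(1+O(1/n)).\tag{7}$$

**Step 2: the time of memorization.** For $t\le\Lambda/p$, the force on $r^0$ has norm at most $0.3p$, so $|r^0|=o(1)$ by (3). The other memory cells contribute
$$\frac{\Sigma}{2\sqrt{n_1}}\sinh\frac{2Pt}{\sqrt{n_1}}\le C\frac{K\sigma^2\Lambda}ne^{C\Lambda/\sqrt n}$$
to the data margin. If $\Lambda\le\sqrt n$, this is at most $1/2$ by the choice of $A$. Otherwise it is $o(1)$, because $\sigma^2\le3e^{-\Lambda}$. Since $F\le o(1)$, we get $T>\Lambda/p$.

By time $3\Lambda/p$ the starter has raised $r_0^0$ to $4$, so $u\ge1$ in that cell. Let $\bar v=\sqrt{n_1}v_i$ for a sampled index $i$, and let $\omega=P/\sqrt{n_1}$. Then $\dot u\ge\omega\bar v\ge0$ and $\dot{\bar v}=\omega u$. After a further time $t'$, we have $r_i^0\ge\sinh(2\omega t')/(2\sqrt{n_1})$. Since $F\ge-1$,
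$$\Lambda/p<T\le3\Lambda/p+O(\sqrt n\log n).\tag{8}$$

**Step 3: the levers and cams become tight.** For $t\ge t_1$, define
$$\zeta_l^*=-\frac{\kappa ph_l}{2\mu}\quad(l=1,2),\qquad\zeta_3^*=\max_j\big(a_j-\langle E_j,(\zeta_1^*,\zeta_2^*)\rangle\big).$$
We have $a_j=\mu^2(\tau^2-(\tau-j)^2)$ and $|h|,|\dot h|\le n^{-11}$. Hence $\zeta_1^*,\zeta_2^*=O(n^{-8})$, $|\zeta^*|=o(\mu)$ and $|\dot\zeta^*|=O(\mu/n^2)$. At $\zeta^*$, both levers and a maximizing cam $j$ have margin exactly $1$. All other cams, floors and ceilings have margin at least $1$.

Hold the other weights fixed. The force $g$ on $\zeta$ is a negative subgradient of the convex function
$$H(\zeta)=P\mu\big(\tfrac54\zeta_1+\tfrac54\zeta_2+\zeta_3\big)+\text{hinge loss of the non-data examples}.$$
Put $\delta=\zeta-\zeta^*$ and $\delta'=\delta_3+\langle E_j,(\delta_1,\delta_2)\rangle$. Keeping only the levers and one copy of cam $j$ gives
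$$H(\zeta)-H(\zeta^*)\ge\mu\Big[P\delta'+4(-\delta')_++\sum_{l=1}^2\Big(P\big(1-\tfrac{e_{j,l}}4\big)\delta_l+1.98(-\delta_l)_+\Big)\Big]\ge\tfrac14\mu|\delta|,$$
because $P(1-e_{j,l}/4)\in[0.58,1]$. By convexity, $\langle g,\delta\rangle\le-\mu|\delta|/4$.

Moreover, $|g|=O(n\mu)$ almost everywhere. A coordinate strictly inside $[-\mu,\mu]$ feels no floor or ceiling, and a coordinate has zero velocity at almost every time that it spends on the boundary. By (4), $\dot\zeta=(2I+O(\mu))g$. Thus $\frac d{dt}|\delta|\le-\mu/4$ whenever $\delta\ne0$. Initially $|\delta|\le3\mu$, so $\zeta=\zeta^*$ from time $t_1+12\le\Lambda/p$ onwards.

**Step 4: the signal stays small.** If $\Lambda\ge n^{2/3}$, then $T\le4\Lambda/p$ by (8), and (5) applies. Otherwise $T=O(n^{2/3})=o(N)$, so (7) holds until $T$.

In the latter case, consider almost any $t\ge\Lambda/p$. Step 3 gives $g=O(\mu/n^2)$, and the floors and ceilings of the $z_l$ are inactive. Writing $\lambda_j$ for the total multiplier of cam $j$,
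$$4n\sum_j\lambda_j=P+O(n^{-2}),\qquad\frac{2q_l}p+4n\sum_j\lambda_jE_{j,l}=\frac{5P}4+O(n^{-2}).$$

Suppose that $\tau$ is not within $1/n$ of a half-integer. Then $a_{[\tau]}$ exceeds every other $a_j$ by at least $2n^{-7}$, so only cam $[\tau]$ has a positive multiplier. Therefore
$$(q_1,q_2)=\tfrac{pP}2(1,1)-\tfrac{pP}8e_{[\tau]}+O(n^{-2}).$$
The force on $w^\pm$ is $P\big(be_0\pm\frac{\kappa p}8e_{[\tau]}\big)+O(n^{-2})$.

Use $\tau$ as time. By (7), each signal cell follows the system of Lemma 2 with $a=\kappa p/16$, up to a perturbation of the force whose total integral is $O(N/n)$. Variation of constants and Grönwall's inequality show that $u^2+|v|^2$ grows by at most a constant factor after time $\Lambda/p$. It therefore stays $O(\sigma)=o(n^{-11})$.

**Step 5: training stops.** In both cases, $T$ is the time at which the data margin reaches $1$. By Step 3, every example except possibly the starter then has margin at least $1$. Fitting the starter only increases the data margins. So setting all other multipliers to zero continues the unique solution, which reaches zero loss in finite time. The bounds (6) hold throughout. ∎

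### B.5 Small Step Sizes

Let $Z^*=(U^*,V^*)$ be the endpoint of the flow. As the step size $\eta$ tends to $0$, Euler iterates converge to the unique flow uniformly on bounded time intervals.

Fix a small $\delta>0$ and put $Z^\circ=(1+\delta)Z^*$, whose margins are at least $1+2\delta$. For small $\eta$, the iterates enter the ball of radius $2\delta|Z^*|$ around $Z^\circ$. On that ball, each margin $M_i$ is a quadratic form. If $M_i(Z)\le1$, then
$$\langle\nabla M_i(Z),Z^\circ-Z\rangle\ge2\delta-O(\delta^2)\ge\delta.$$
So for small $\eta$, no step increases $|Z-Z^\circ|^2$, and each step with positive loss decreases it by at least $\eta\delta/n$. Gradient descent thus reaches zero loss within $O(\delta)$ of $Z^*$, where $F<0$.

## C Proof of Theorem 3

We prescribe a trajectory and then construct a convex loss that generates it. Let $\sigma=N^{-\alpha}$ and $\Lambda=4\log(1/\sigma)$. Use two scalar cells $x_0,x_*$ and $N$ *blocks*, each made of two cells $w_j^\pm\in\mathbb R^2$. Put
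$$x_j=\tfrac12(w_{j,1}^++w_{j,1}^-),\qquad\xi_j=(w_{j,1}^+-w_{j,1}^-,\;w_{j,2}^+,\;w_{j,2}^-).$$
Let $F(x)=h_0(x_0)+2\sum_{j=1}^Nh(x_j)$, where
$$h_0'(x)=-\Lambda/(1+x_+),\qquad h'(x)=-\min\{1,(2-x)_+\}.$$
While $x_j\le1$, the force from $F$ and an additional force $y\in\mathbb R^3$ on $\xi_j$ give the cell forces $g^+=(1+y_1,y_2)$ and $g^-=(1-y_1,y_3)$.

**A closed loop.** There are an absolute constant $\Pi$ and a smooth $y:[0,\Pi]\to\mathbb R^3$, vanishing at both ends, that return the state $v^\pm=\sigma\sinh(1)e_0$ to itself.

To see this, scale to $\sigma=1$. Any path $v^\pm$ is generated by the forces $g^\pm=\dot v^\pm/u^\pm$, where $u^\pm=\sqrt{1+|v^\pm|^2}$. In the coordinates $(v_1^+,v_1^-;v_2^+,v_2^-)$, follow the closed polygon with displacements
$$(1,1;0,0),\ (1,1;100,0),\ (-6,1;0,0),\ (1,1;-100,100),\ (1,-6;0,0),\ (1,1;0,-100),\ (1,1;0,0).$$
On every edge $g_1^++g_1^->0$. On the third and fifth edges this holds because the retreating cell has $u\ge100$ and the advancing cell has $u\le5$.

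The inequality is strict and linear in the velocity, so it survives rounding the corners. The base point is not a corner. Reparametrizing so that $g_1^++g_1^-=2$ gives the required $y$.

**The trajectory.** Let $t_j=1+j\Pi$ and $T=t_N$. On $[0,T]$, all these cells except $x_*$ feel the force from $F$. In addition, block $j$ runs the loop $j$ times during $[1,t_j]$, where its weights are $O(\sigma^2)$.

After $t_j$ we have $\xi_j=0$. By (4), $x_j$ increases, crosses $1$ at time $t_j+t^\circ$, and approaches $2$ from below. The delay $t^\circ=O(\Lambda)$ is the same for all blocks. Also by (4), $x_0(t)\le2\Lambda t$, and $x_0\ge1$ and $\dot x_0\ge\Lambda$ for $t\ge1$.

For each dyadic interval $I\subseteq\{1,\dots,N\}$, put $\Theta_I=\sum_{j\in I}\xi_j$. For $t\in[t_{i-1},t_i]$, put $Y_I(t)=y(t-t_{i-1})$ if $I$ is a maximal dyadic subinterval of $\{i,\dots,N\}$. Otherwise, and for $t\le1$, put $Y_I(t)=0$. The force $Y$ on $\Theta$ produces exactly the prescribed additional forces. At most $1+\log_2N$ intervals are used at a time, so $Y$ is $\tilde O(1)$-bounded and $\tilde O(1)$-Lipschitz.

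**Interpolation.** Along the trajectory, define
$$p_t=(x,\Theta),\qquad q_t=(\nabla F(x),-Y),\qquad\psi_t=F(x)-\int_0^t\langle Y,\dot\Theta\rangle.$$
We claim that, for some $\beta_0=\tilde O(1)$ and all $s,t\in[0,T]$,
$$\psi_t-\psi_s-\langle q_s,p_t-p_s\rangle\ge|q_t-q_s|^2/(2\beta_0).\tag{9}$$

Let $J$ be the part of the interval between $s$ and $t$ that lies in $[1,T]$, and let $\ell=\min\{1,|J|\}$. The left side of (9) equals
$$D+\int_s^t\langle Y(s)-Y,\dot\Theta\rangle,$$
where $D$ is the Bregman divergence of $F$ between $x(t)$ and $x(s)$. The integral has absolute value $\tilde O(N^2\sigma^2\ell^2)$, and $|Y(t)-Y(s)|=\tilde O(\ell)$. Since $F$ is convex and $\Lambda$-smooth, $D\ge|\nabla F(x(t))-\nabla F(x(s))|^2/(2\Lambda)$. So it remains to show $D=\tilde\Omega(\ell^2)$.

Take a subinterval of $J$ of length $\ell$. If it starts before $t_1+t^\circ$, then during it $x_0$ moves at least $\ell$ through a region where $h_0''=\Omega(\Lambda^{-3})$. Otherwise some $x_j$ crossed $1$ at most $\Pi$ time units before its start. This $x_j$ moves $\Omega(\ell)$ through a region where $h''=1$. In both cases the region lies between the values of that coordinate at times $s$ and $t$. This proves (9).

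Now define
$$\Psi^*(q)=\max_{t\in[0,T]}\Big[\langle q,p_t\rangle-\psi_t+\frac{|q-q_t|^2}{2\beta_0}\Big].$$
This function is $\beta_0^{-1}$-strongly convex. By (9), the maximum at $q=q_s$ is attained at $t=s$. So its conjugate $\Psi$ is convex and $\beta_0$-smooth, with $\Psi(p_s)=\psi_s$ and $\nabla\Psi(p_s)=q_s$.

**The loss.** Let $\nu=C\Lambda/N$ with $C$ large, and define $h_*$ by $h_*(0)=0$ and
$$h_*'(x)=-\min\{\nu,(N/(8\nu)+\nu-x)_+\}.$$
Set $L(W)=\Psi(p(W))+h_*(x_*)$, where $p(W)=(x,\Theta)$. The linear map $p$ satisfies $|p(W)|\le\tilde O(1)\|W\|_*$, so $L$ is $\tilde O(1)$-smooth. By uniqueness, its flow follows the prescribed trajectory on $[0,T]$.

Let $X$ be the one filter realization of the cell weights at time $T$, with $x_*$ set to $0$. Then $\|X\|_*=O(N\Lambda)$ and $L(X)=\psi_T$.

Between $T/2$ and $T$, at least $N/2-O(\Lambda)$ blocks move from $O(\sigma^2)$ past $1$. Hence $\psi_{T/2}-\psi_T\ge N/2$. Since $h_*\ge-N/5$, we get $L(W_{T/2})-L(X)>N/4$, and so $T_\epsilon>T/2$. By (4), $x_*$ passes $N/(8\nu)=\tilde\Omega(N^2)$ before time $T/2$ and never decreases. ∎

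## D Proof of Proposition 4

Write (1) as $\dot Z=S_tZ$, with $Z=\binom UV$ and $S=\begin{pmatrix}0&G^T\\G&0\end{pmatrix}$. Let $\rho=|Z|^2\ge2\|W\|_*$ and $\mathcal E=L(W)-L(X)$. Fix $R>B$ and put $\Lambda=5+\log(3R/\sigma^2)$. We work before $T_\epsilon$ and before $\rho$ reaches $R$.

**Bounded growth.** Let $\Phi_t=[P\ \,Q]$ be the fundamental matrix, where $P$ has $k$ columns. Since $Z_t=PU_0$, we have $\|P\|^2\le R/\sigma^2$.

The matrix $J=\operatorname{diag}(I_k,-I_d)$ anticommutes with $S$, so $\Phi_tJ\Phi_t^T=J$. Hence $QQ^T=PP^T-J$ and $\|\Phi_t^{-1}\|=\|\Phi_t\|$. It follows that
$$\|\Phi_t\Phi_s^{-1}\|\le3R/\sigma^2<e^\Lambda.\tag{10}$$

**Epochs are short.** Start at a time $s$ with $g=\|G_s\|>0$, and put $\delta=g/(2\sqrt\Lambda)$. The *epoch* ends at the first time $t$ with $\|G_t-G_s\|=\delta$.

Solve $\dot z=S_tz$ from a top eigenvector of $S_s$. Put $\hat z=z/|z|$, $r=\langle\hat z,S_s\hat z\rangle$ and $a=(S_s-rI)\hat z$. During the epoch,
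$$\dot r=2|a|^2+2\langle a,(S_t-S_s)\hat z\rangle\ge-\delta^2/2.$$
So for a time $2\Lambda/g$ we have $r\ge3g/4$ and $\frac d{dt}\log|z|\ge r-\delta\ge g/2$. By (10), the epoch lasts less than $2\Lambda/g$. In particular, $\int\|G\|\le4\Lambda$ over it.

**Epochs make progress.** Let $\Delta=L(W_s)-L(W_t)=\int_s^t|\dot Z|^2$ for a complete epoch. Then $|Z_t-Z_s|^2\le(t-s)\Delta$.

Convexity gives $\langle\dot G,\dot W\rangle\le0$ almost everywhere, so
$$\tfrac12\tfrac d{dt}|\dot Z|^2=\langle\dot Z,S\dot Z\rangle+\langle\dot G,\dot W\rangle\le2g|\dot Z|^2.$$
Thus $|\dot Z_t|^2\min\{t-s,1/g\}\le e^4\Delta$. The cocoercivity inequality for smooth convex functions now gives
$$\frac{\delta^2}{2\beta}\le\Delta+\langle G_t,W_s-W_t\rangle\le\Delta+|\dot Z_t||Z_s-Z_t|+g|Z_s-Z_t|^2\le C\Lambda\Delta.$$
Therefore $\Delta\ge g^2/(C\beta\Lambda^2)$.

**Summation.** Whenever no epoch is running, start one as soon as $B\|G\|\ge\mathcal E/2$. Each complete epoch increases $1/\mathcal E$ by at least $1/(C\beta B^2\Lambda^2)$. So at most $C\chi\Lambda^2$ epochs start before $T_\epsilon$.

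By convexity, $\mathcal E\le\langle G,X-W\rangle\le B\|G\|-\dot\rho/4$. Integrating, and using $B\|G\|\le\mathcal E/2$ outside the epochs,
$$\frac{\epsilon t}2+\frac{\rho_t-\rho_0}4\le C\chi B\Lambda^3.$$
Take $R=C'\chi B\log^3(2+\chi B/\sigma^2)$ with $C'$ a large constant. The last display then keeps $\rho$ below $R$ until $T_\epsilon$, and it gives both bounds. ∎
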